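\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[utf8]{inputenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pd}{\mathcal{P}_2}
\newcommand{\Wd}{\mathcal{W}_2}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\SL}{SL_d(\mathbb{R})}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Proof}{\medskip\noindent\textbf{Proof.} }
\newcommand{\qed}{\quad$\Box$\medskip}

\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Theorem}[Proposition]{Theorem}
\newtheorem{Lemma}[Proposition]{Lemma}
\newtheorem{Corollary}[Proposition]{Corollary}
\newtheorem{Remark}[Proposition]{Remark}
\newtheorem{Example}{Example}[section]
\newtheorem{Definition}{Definition}[section]

\begin{document}
\title{\sc Displacement convex functionals invariant under volume-preserving linear maps}
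\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mathcal{P}_2$ be the $L_2$-Wasserstein space over $\R^d$, $d\ge2$. We determine all proper, lower semicontinuous, displacement convex functionals on $\mathcal{P}_2$ that are invariant under $\SL$. We assume no locality or smoothness, and nothing about the set where the functional is finite. Up to restriction to centered laws, there are four types. The first consists of the suprema of explicit affine functions of the quantiles of $\rho^{-1/d}$, where $\rho$ is the density. The second consists of the same functionals on centrally symmetric laws, possibly with a prescribed mass added at the center. The third consists of functions of the determinant on one elliptical family. The fourth consists of constants on an explicit list of singular families, which includes the affinely regular polygons. We also show that very few symmetries force this classification. It suffices to have invariance under a group of matrices of determinant $\pm1$ that contains a proximal matrix and has no finite-index subgroup preserving a nontrivial closed convex cone. Examples are $SL_d(\mathbb{Z})$, the symplectic group, and the group generated by one elementary shear and the cyclic shift of coordinates. The conclusion fails for the Lorentz group.
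\end{abstract}

\noindent
{\it A.M.S. classification:} {\sc Primary} 49Q22. {\sc Secondary:} 60B05, 46E30, 22E40.

\section{Introduction.}

An average is useful to the extent that it keeps the features of the objects being averaged. For the Wasserstein barycenters of Agueh and Carlier \cite{AC}, the main tool for proving that a feature is kept is McCann's displacement convexity \cite{McCann}. In their fixed-point approach to barycenters, \'Alvarez-Esteban, del Barrio, Cuesta-Albertos and Matr\'an \cite{ABCM} work with three such features. An upper bound on the densities passes to the average. A barycenter of members of an elliptical family stays in the family. Its covariance matrix then satisfies
\begin{equation}\label{det}
\det(\bar\Sigma)^{1/2d}\ge\sum_{j=1}^k\lambda_j\det(\Sigma_j)^{1/2d}.
\end{equation}
All three statements concern properties that are unchanged by linear maps of determinant one. This is remarkable, because such maps neither preserve the Wasserstein metric nor commute with barycenters. The purpose of this paper is to find all the closed constraints and lower semicontinuous convex functionals with this kind of symmetry.

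Few displacement convex functionals are known besides the internal, potential and interaction energies of \cite{McCann}. Villani \cite[Chapter 5]{Villani} asked for others, and Carrillo and Slep\v cev \cite{CS} found examples involving derivatives on the circle. For differentiable functionals \cite{Parker}, and for continuous ones when $d\ge2$ \cite{CSS}, displacement convexity implies convexity along all couplings. These hypotheses, however, exclude the entropy and every constraint. Constraints have been examined class by class. In dimension $d\ge2$, convexity of the support is not preserved \cite{SW}, and neither are log-concavity and its generalizations \cite{ZM}. Computations in \cite{CZ} indicate that ellipticity is lost when the generators differ. Closure under barycenters is asserted in \cite{ABCM} for all location-scatter families; we use only the elliptical case, and refer to Aldrigo \cite{Aldrigo} for a recent study of the general question. We know of no earlier classification that covers constraints and extended-valued functionals.

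Our main result (Theorem \ref{main}) gives such a classification for $d\ge2$, assuming only lower semicontinuity, the weakest form of displacement convexity, and invariance under $\SL$. Up to centering, it says the following. If the functional is finite at one law that is neither centrally symmetric nor finitely supported, then it depends only on the distribution of the values of the density, through an explicit formula. It is therefore invariant under nonlinear volume-preserving maps as well, and its convexity comes from Minkowski's determinant inequality, just as in McCann's theorem. The remaining cases involve central symmetry, inequality (\ref{det}) on one elliptical family, elliptical families of lower rank, and three series of finitely supported laws. These series correspond to the reflection groups $A_n$, $B_n$ and $I_2(m)$.

The second result (Theorem \ref{rigid}) is that displacement convexity creates symmetries. Let $\Gamma$ be a group of matrices of determinant $\pm1$ which contains a proximal matrix, and no finite-index subgroup of which preserves a nontrivial closed convex cone. Then invariance under $\Gamma$ already implies invariance under $\SL$. Thus two suitable matrices are enough for the whole classification, and so is the symplectic group. Among strongly irreducible groups with a proximal element, the condition on cones is necessary up to a linear change of coordinates (Remark \ref{sharp}).

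The proofs start by interpolating a law with a very elongated image of another one, to which we give a very small weight. In the limit this produces shears that cannot increase the functional. It follows that the quantile functions of the one-dimensional marginals span a space which is stable under monotone rearrangement, and we classify these spaces (Theorem \ref{spaces}). Several ideas are borrowed. Degenerating quadratic costs were used in \cite{CGS} to obtain Knothe's map. The link between signs of proximal elements and invariant cones is due to Benoist \cite{Benoist}, and generation by transvections goes back to McLaughlin \cite{McL}. We also adapt the lattice property of ranges of positive projections \cite{Schaefer}, the exchange of cubes by incompressible flows \cite{BG}, and Kusuoka's quantile representation of law-invariant functionals \cite{Kusuoka}. The argument for polygons is related to the description of convex hulls of Coxeter groups in \cite{MOSZ}.

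Section 2 contains the definitions and the statement of the classification. Section 3 checks that the listed functionals are displacement convex. Section 4 passes from $\Gamma$ to $\SL$, Section 5 treats subspaces stable under rearrangement, and Section 6 completes the proof.

We finally fix some notation. Throughout, $d\ge2$, and $\Pd$ is the set of probabilities on $\R^d$ with finite second moment, with the metric $\Wd$. The law of $X$ is $\Law(X)$, and we abbreviate $\Phi(\Law(X))$ to $\Phi(X)$. A law is \emph{even} if it is invariant under $x\mapsto-x$. The variable $U$ is uniform on $(0,1)$, and $f^*$, the nondecreasing rearrangement of $f$, is the quantile function of $f(U)$. A function on $(0,1)$ is \emph{odd} if $f(1-u)=-f(u)$. We write $I_p=(\frac{1-p}2,\frac{1+p}2)$, $|A|$ for Lebesgue measure, $\omega_d$ for the volume of the unit ball, and $A^t$ for the transpose of a matrix.

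\section{Displacement convexity and the model functionals.}

\begin{Definition}
A functional $\Phi:\Pd\to(-\infty,\infty]$ is \emph{admissible} if $\dom\Phi=\{\Phi<\infty\}$ is nonempty, $\Phi$ is lower semicontinuous for $\Wd$, and any $\mu,\nu\in\Pd$ have an optimal coupling $(X,Y)$ with $\Phi(\frac{X+Y}2)\le\frac12\Phi(\mu)+\frac12\Phi(\nu)$.
\end{Definition}

This includes the indicator, with values $0$ and $\infty$, of any nonempty closed set that contains a midpoint of each pair of its members. Repeated bisection produces the dyadic points of a geodesic, and points of geodesics come from optimal couplings \cite[Theorem 7.2.2]{AGS}. By semicontinuity, for every $t\in(0,1)$ there is therefore an optimal coupling with
\begin{equation}\label{conv}
\Phi((1-t)X+tY)\le(1-t)\Phi(\mu)+t\Phi(\nu).
\end{equation}

Let $\mu=\rho\,dx+\mu_s$ be the Lebesgue decomposition of $\mu=\Law(X)$. The \emph{spacing} $\ell_\mu$ equals $0$ on a Lebesgue-null set carrying $\mu_s$, and $\rho^{-1/d}$ elsewhere. Thus, for Borel $a\ge0$,
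\begin{equation}\label{volume}
E\big[\ell_\mu(X)^d a(X)\big]=\int_{\{\rho>0\}}a\,dx.
\end{equation}
We write $Q_\mu$ for the quantile function of $\ell_\mu(X)$. Let $\HH=L^2((0,1),(1-u)^{2/d}du)$. Its dual for the pairing $\int_0^1aw\,du$ is $\HH'=L^2((0,1),(1-u)^{-2/d}du)$. We will see that $Q_\mu\in\HH$ for all $\mu\in\Pd$.

\begin{Definition}
A \emph{weight} is a nonnegative, nonincreasing $w\in\HH'$. We set
$$M_w(\mu)=\int_0^1Q_\mu(u)w(u)\,du.$$
A \emph{spacing functional} is a functional $\Psi=\sup_{i}(c_i-M_{w_i})$, not identically $\infty$, where $(c_i,w_i)$ is a nonempty family of real numbers and weights.
\end{Definition}

For instance, if $w=1_{(0,m)}$ and $\mu$ has a density, then $M_w(\mu)$ is the least value of $\int_A\rho^{1-1/d}$ over the sets with $\mu(A)=m$.

Next we introduce the families that appear in the classification. Let $Z$ be a random vector in $\R^r$, $0\le r\le d$, with identity covariance and $O(r)$-invariant law. Its \emph{elliptical family} is
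$$\mathcal{E}(Z)=\{\Law(z+AZ):\ z\in\R^d,\ A\in\R^{d\times r}\}.$$
For $r=0$ this is the set of Dirac masses. For $0\le p<1$ we also put
\begin{align*}
\mathcal{A}_n&=\Big\{\frac1n\sum_{i=1}^n\delta_{x_i}\Big\},&&n\ge3,\\
\mathcal{B}_{n,p}&=\Big\{p\delta_z+\frac{1-p}{2n}\sum_{i=1}^n(\delta_{z+x_i}+\delta_{z-x_i})\Big\},&&n\ge2,\\
\mathcal{I}_{m,p}&=\Big\{p\delta_z+\frac{1-p}{m}\sum_{j=1}^m\delta_{z+x\cos\frac{2\pi j}m+y\sin\frac{2\pi j}m}\Big\},&&m\ge3,\ p=0\mbox{ if $m$ is odd}.
\end{align*}
Here $x_i,x,y,z$ range over $\R^d$, with coincidences allowed.

A matrix is \emph{proximal} if it has an algebraically simple eigenvalue whose modulus exceeds that of all the others. A closed convex cone is \emph{nontrivial} if it is neither $\{0\}$ nor $\R^d$. Subspaces count as cones.

\begin{Definition}
A group $\Gamma$ of $d\times d$ matrices of determinant $\pm1$ is \emph{ample} if it contains a proximal matrix and none of its finite-index subgroups preserves a nontrivial closed convex cone.
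\end{Definition}

The group $\SL$ is ample. Much smaller ample groups are given in Example \ref{groups}.

\begin{Theorem}\label{main}
Let $d\ge2$ and let $\Gamma$ be ample. A functional $\Phi$ on $\Pd$ is admissible and $\Gamma$-invariant if and only if it is of one of the following types, or is obtained from one of them by setting it equal to $\infty$ on the laws with nonzero mean.

\smallskip\noindent
a) $\Phi$ is a spacing functional.

\smallskip\noindent
b) For some $p\in[0,1)$ and some spacing functional $\Psi$, we have $\Phi(p\delta_z+(1-p)\mu)=\Psi(\mu)$ whenever $\mu$ is centrally symmetric about $z$, and $\Phi=\infty$ on all other laws.

\smallskip\noindent
c) For an elliptical family with $r=d$, we have $\Phi(z+AZ)=\psi(|\det A|^{1/d})$, and $\Phi=\infty$ off $\mathcal{E}(Z)$. Here $\psi:[0,\infty)\to(-\infty,\infty]$ is proper, lower semicontinuous, convex and nonincreasing.

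\smallskip\noindent
d) $\Phi$ is a finite constant on one of the families $\mathcal{A}_n$, $\mathcal{B}_{n,p}$, $\mathcal{I}_{m,p}$, or $\mathcal{E}(Z)$ with $r<d$, and $\Phi=\infty$ off that family.
\end{Theorem}

\section{Convexity of the models.}

The models are clearly invariant under translations and under all matrices of determinant $\pm1$. To prove that they are admissible we need some facts about spacings.

\begin{Lemma}\label{basic}
a) $\|Q_\mu\|_\HH^2\le C_d\int\|x\|^2d\mu$ for every $\mu\in\Pd$.

\noindent
b) Let $a\in\HH$ be nonnegative and nondecreasing, and put $r_a(u)=(\omega_d^{-1}\int_0^ua^d)^{1/d}$. Then $r_a\in L^2(0,1)$. If $\Theta$ is uniform on the unit sphere and independent of $U$, then $\mu_a=\Law(r_a(U)\Theta)$ satisfies $Q_{\mu_a}=a$.

\noindent
c) Each $M_w$ is upper semicontinuous, and does not decrease under Gaussian convolution.
\end{Lemma}

\Proof a) Let $r$ be the quantile function of $\|X\|$. The closed ball of radius $r(\frac{1+u}2)$ has mass at least $\frac{1+u}2$. Hence (\ref{volume}) gives $\omega_dr(\frac{1+u}2)^d\ge\frac{1-u}2Q_\mu(u)^d$. Raise this to the power $2/d$ and integrate.

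b) Put $u_j=1-2^{-j}$. Since $2/d\le1$,
$$\int_0^1r_a^2\le C\sum_{k\ge1}2^{-k}\sum_{j=1}^k2^{-2j/d}a(u_j)^2=2C\sum_{j\ge1}2^{-j-2j/d}a(u_j)^2\le C'\|a\|_\HH^2.$$
The set $\{a=0\}$ gives an atom at the origin. Elsewhere the density at radius $r_a(u)$ is $a(u)^{-d}$.

c) For $c\ge0$ let $J_c(\mu)=\int_0^1\min(Q_\mu,c)=\int\min(\rho^{1-1/d},c\rho)\,dx$. The integrand is concave and nondecreasing in $\rho$, so convolution does not decrease $J_c$. Moreover, $c-J_c(\mu)=\int f(\rho)\,dx+c\mu_s(\R^d)$, where $f\ge0$ is convex with slope $c$ at infinity. Such functionals are weakly lower semicontinuous \cite[Theorem 2.34]{AFP}. For $m<1$,
$$\int_0^mQ_\mu=\max_{c\ge0}\big(J_c(\mu)-c(1-m)\big).$$
The maximum is attained at $c=Q_\mu(m)$, which is locally bounded in $\mu$ by a), and $J_c$ is $1$-Lipschitz in $c$. Both claims follow for $w=1_{(0,m)}$. Every weight is a limit in $\HH'$ of positive combinations of these. By a), the corresponding functionals converge uniformly on bounded subsets of $\Pd$. \qed

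The next proof is McCann's determinant argument, applied at the fixed point of \cite{ABCM}. Recall that a coupling of $\nu_1,\dots,\nu_k$ which minimizes $\sum_j\lambda_jE\|X_j-\bar X\|^2$, where $\bar X=\sum_j\lambda_jX_j$, yields a barycenter $\Law(\bar X)$. For $k=2$ the minimizing couplings are the optimal ones.

\begin{Proposition}\label{jensen}
Let $\nu_1,\dots,\nu_k\in\Pd$, and let $\lambda_j>0$ have sum one. There is a minimizing coupling such that $M_w(\bar X)\ge\sum_j\lambda_jM_w(\nu_j)$ for every weight $w$. If the $\nu_j$ are even, its law can be taken even.
\end{Proposition}

\Proof Suppose first that the $\nu_j$ have bounded densities $\rho_j$. The barycenter $\mu=\Law(X)$ is then unique and has a density $\rho$. The optimal maps $\nabla\varphi_j$ from $\mu$ to $\nu_j$ satisfy $\sum_j\lambda_j\nabla\varphi_j(x)=x$, $\mu$-a.e. (see \cite{AC} and \cite[Corollary 3.5]{ABCM}). Hence $\sum_j\lambda_jD^2\varphi_j=Id$, $\mu$-a.e., for the Alexandrov Hessians. The coupling $X_j=\nabla\varphi_j(X)$ is minimizing, and by uniqueness it is even if the $\nu_j$ are.

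The equation $\rho=\rho_j(\nabla\varphi_j)\det D^2\varphi_j$ holds $\mu$-a.e. \cite[Theorem 4.8]{Villani}. Minkowski's determinant inequality then gives $\ell_\mu(X)\ge\sum_j\lambda_j\ell_{\nu_j}(X_j)$. Choose $U$ with $\ell_\mu(X)=Q_\mu(U)$. As $w$ is nonincreasing, the rearrangement inequality yields
$$M_w(\mu)=E[\ell_\mu(X)w(U)]\ge\sum_j\lambda_jE[\ell_{\nu_j}(X_j)w(U)]\ge\sum_j\lambda_jM_w(\nu_j).$$
In general, convolve the $\nu_j$ with centered Gaussians whose variance tends to zero. A subsequence of the couplings converges in $\Wd$ to a minimizing coupling of the $\nu_j$, and Lemma \ref{basic} c) gives the result. \qed

\begin{Proposition}\label{suff}
All the functionals listed in Theorem \ref{main} are admissible.
\end{Proposition}

\Proof Restriction to centered laws causes no difficulty. The families in c) and d) are closed, because the second moment bounds their parameters. The family in b) is closed, and $z$ and $\mu$ depend continuously on $p\delta_z+(1-p)\mu$. With Lemma \ref{basic} c), this proves semicontinuity.

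For convexity we may assume that all centers are at the origin. An even optimal coupling is supported in the subdifferential of a convex function $\varphi$, hence also in that of $\frac12(\varphi(x)+\varphi(-x))$. The latter contains $(0,0)$. So the coupling remains optimal when it is mixed with $\delta_{(0,0)}$. It is thus enough to treat $p=0$, using even couplings in the cases where $p>0$ is allowed.

Types a) and b) now follow from Proposition \ref{jensen}. For $\mathcal{A}_n$, Birkhoff's theorem gives an optimal permutation. For $\mathcal{B}_{n,0}$, Birkhoff's theorem applied to the matrix $|x_i\cdot y_j|$ gives an optimal signed permutation.

Consider next $\Law(A_0Z)$ and $\Law(A_1Z)$ in $\mathcal{E}(Z)$. We must maximize $E(Z\cdot MZ')$ over the couplings of two copies of $Z$, where $M=A_0^tA_1$. After multiplying $A_1$ on the right by an orthogonal matrix, $M$ is positive semidefinite. Then $Z'=Z$ is optimal, and the midpoint is $\Law(\frac12(A_0+A_1)Z)$. If $r=d$ and, say, $A_0$ is invertible, then $A_1A_0^{-1}$ is positive semidefinite. Minkowski's inequality gives $|\det(A_0+A_1)|^{1/d}\ge|\det A_0|^{1/d}+|\det A_1|^{1/d}$, which is trivially true also when both matrices are singular. This settles the elliptical cases.

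For $\mathcal{I}_{m,0}$ we have the same problem with $Z$ uniform on the $m$-th roots of unity in $\mathbb{C}=\R^2$. Write $Mz=\alpha z+\beta\bar z$. Multiply $A_1$ on the right by the element of the dihedral group that maximizes $\operatorname{Re}\alpha$. Then $\operatorname{Re}\alpha\ge\operatorname{Re}(\alpha\zeta)$ and $\operatorname{Re}\alpha\ge\operatorname{Re}(\beta\zeta)$ for every $m$-th root of unity $\zeta$. It follows that $(\alpha,\beta)$ is a nonnegative combination of the pairs $(e^{\pm i\pi/m},e^{i\pi(2j+1)/m})$. For each such pair,
$$e^{is}\cdot Me^{it}=2\cos(s-\phi)\cos(t-\phi'),$$
where $\phi,\phi'$ are consecutive multiples of $\pi/m$. For $s,s'\in\frac{2\pi}m\mathbb{Z}$ we have
$$\cos(s-\phi)-\cos(s'-\phi)=-2\sin\Big(\frac{s+s'}2-\phi\Big)\sin\frac{s-s'}2,$$
and the sine never takes strictly opposite signs at consecutive multiples of $\pi/m$. So $\cos(s-\phi)$ and $\cos(s-\phi')$ are comonotone on the vertices. Therefore $Z'=Z$ is optimal for each pair, and hence for $M$. The midpoint lies in $\mathcal{I}_{m,0}$, and the coupling is even if $m$ is even. \qed

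\section{Propagation of linear symmetries.}

In this section $\Phi$ is admissible. Let $\mathsf{S}$ be the set of matrices $A$ such that $\Phi(AX)\le\Phi(X)$ for all $X$. It is a closed semigroup. Let $\mathsf{H}$ be the group of matrices of determinant $\pm1$ that leave $\Phi$ invariant.

\begin{Lemma}\label{recession}
Suppose that $t_nA_n\to R$ and $s_nB_n^tB_n\to M$, where $A_n,B_n\in\mathsf{H}$, $t_n,s_n>0$, and $R$ is singular. Then any $\mu,\nu\in\dom\Phi$ have a coupling $(X,Y)$ which maximizes $E(X\cdot MRY)$ and satisfies $\Phi(X+RY)\le\Phi(\mu)$.
\end{Lemma}

\Proof Taking determinants shows that $t_n\to0$. Fix $B\in\mathsf{H}$, and apply (\ref{conv}) with $t=t_n$ to the images of $\mu$ by $B$ and of $\nu$ by $BA_n$. By invariance, we obtain a coupling of $\mu$ and $\nu$ that maximizes $E(X\cdot B^tB\,t_nA_nY)$ and satisfies
$$\Phi((1-t_n)X+t_nA_nY)\le(1-t_n)\Phi(\mu)+t_n\Phi(\nu).$$
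The couplings of $\mu$ and $\nu$ form a $\Wd$-compact set, so any limit point proves the claim with $B^tB$ in place of $M$. Now take $B=B_n$ and pass to the limit once more. \qed

\begin{Lemma}\label{projector}
If $v\theta^t$ lies in the closure of $\R\mathsf{H}$ and $\theta\cdot v>0$, then $Id+v\theta^t\in\mathsf{S}$.
\end{Lemma}

\Proof The matrix $P=v\theta^t/(\theta\cdot v)$ satisfies $P^2=P$. Squaring an approximating sequence, we get $P=\lim t_nA_n$ with $t_n>0$ and $A_n\in\mathsf{H}$. Apply Lemma \ref{recession} with $R=v\theta^t$, $M=P^tP$ and $\nu=\mu$. The coupling maximizes $E(PX\cdot PY)$. Since $PX$ and $PY$ have the same law, this forces $PY=PX$. Hence $X+RY=X+RX$. \qed

\begin{Theorem}\label{rigid}
An admissible functional that is invariant under an ample group $\Gamma$ is invariant under $\SL$.
\end{Theorem}

\Proof Finite-index subgroups of $\Gamma$ are ample, so we may assume that the Zariski closure of $\Gamma$ is connected. Since $\Gamma$ acts irreducibly, the functions $k\mapsto\theta\cdot kv$ and $k\mapsto\theta\cdot k^{-1}v$ do not vanish identically on $\Gamma$ when $\theta,v\neq0$. A connected algebraic group is an irreducible variety, and therefore
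\begin{equation}\label{zariski}
\mbox{any finitely many of these functions are all nonzero at some }k\in\Gamma.
\end{equation}
The closure of $\R\mathsf{H}$ is a semigroup. If it contains the nonzero matrices $v\theta^t$ and $v'\theta'^t$, then it contains $v\theta^tkv'\theta'^t$ for all $k\in\Gamma$, and hence $v\theta'^t$. Its elements of rank one are thus the matrices $v\theta^t$ with $v\in\Lambda$ and $\theta\in\Lambda'$, for two sets $\Lambda,\Lambda'\subset\R^d\setminus\{0\}$. These sets are stable under nonzero scalars, $\Lambda$ is stable under $\mathsf{H}$, and $\Lambda'$ is stable under the transposes of the elements of $\mathsf{H}$.

\medskip\noindent
\emph{Step 1: one-sided shears.} Let $g\in\Gamma$ be proximal. After squaring, its top eigenvalue is $\lambda>1$, and $\lambda^{-n}g^n$ tends to a projection $P$ onto a line $\R x$. Along a subsequence, $g^{-n}/\|g^{-n}\|\to R\ne0$. By (\ref{zariski}) choose $k\in\Gamma$ with $PkR\ne0$ and $Pk^{-1}R\ne0$. Put $h_n=g^nkg^{-n}$ and $c_n=\lambda^n\|g^{-n}\|$. Then $c_n\to\infty$ and
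$$h_n/c_n\to x\xi^t,\qquad h_n^{-1}/c_n\to x\eta^t$$
for some $\xi,\eta\ne0$. From $h_n^{-1}h_n=Id$ we get $\eta\cdot x=0$. Let $v\in\Lambda$, $\theta\in\Lambda'$, $\theta\cdot v>0$ and $t>0$. By Lemma \ref{projector},
\begin{equation}\label{oneside}
Id+t(\xi\cdot v)(\theta\cdot x)\,x\eta^t=\lim_nh_n\big(Id+tc_n^{-2}v\theta^t\big)h_n^{-1}\in\mathsf{S}.
\end{equation}

\noindent
\emph{Step 2: both signs occur.} Suppose that the coefficient $(\xi\cdot v)(\theta\cdot x)$ in (\ref{oneside}) does not take both signs. Then neither does $(\xi\cdot v)(\theta\cdot x)(\theta\cdot v)$ on $\Lambda\times\Lambda'$. Multiplying four such expressions gives
\begin{equation}\label{four}
(\theta_1\cdot v_1)(\theta_1\cdot v_2)(\theta_2\cdot v_1)(\theta_2\cdot v_2)\ge0
\end{equation}
whenever the numbers $\xi\cdot v_i$ and $\theta_i\cdot x$ are nonzero. The left side is unchanged by $(v_i,\theta_i)\mapsto(kv_i,(k^{-1})^t\theta_i)$. By (\ref{zariski}), inequality (\ref{four}) therefore holds for all $v_i\in\Lambda$ and $\theta_i\in\Lambda'$.

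Call $v_1,v_2\in\Lambda$ equivalent if $(\theta\cdot v_1)(\theta\cdot v_2)>0$ for some $\theta\in\Lambda'$. By (\ref{four}), this product is then nonnegative for every $\theta\in\Lambda'$. By (\ref{zariski}), some $\theta\in\Lambda'$ has nonzero product with any three given elements of $\Lambda$. So we have a $\Gamma$-invariant equivalence relation with exactly two classes, each contained in a closed half-space. The closed convex cone generated by one class is nontrivial and is preserved by a subgroup of index at most two. This contradicts ampleness.

Hence $Id+tx\eta^t\in\mathsf{S}$ for all real $t$. These matrices form a group, so they belong to $\mathsf{H}$.

\medskip\noindent
\emph{Step 3: all shears.} Choose $\theta\in\Lambda'$ with $\theta\cdot x=1$. Let $v\in\Lambda$ satisfy $\eta\cdot v\neq0$, and put $y=v-(\theta\cdot v)x\in\theta^\perp$. By Step 2, $\Lambda$ contains the line $v+\R x=y+\R x$. Since $\theta\cdot(y+sx)=s$, Lemma \ref{projector} gives $Id+t(y+sx)\theta^t\in\mathsf{S}$ whenever $ts>0$. Letting $s\to0$ from either side, we obtain $Id+ty\theta^t\in\mathsf{H}$ for all $t$.

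By (\ref{zariski}), the vectors $v$ under consideration span $\R^d$, so the vectors $y$ span $\theta^\perp$. Thus $\mathsf{H}$ contains $Id+y\theta^t$ for every $y\perp\theta$. By conjugation the same holds with $\theta$ replaced by any $k^t\theta$, $k\in\Gamma$, and these vectors include a basis. In the dual basis $\mathsf{H}$ contains all elementary matrices, and these generate $\SL$. \qed

\begin{Example}\label{groups}{\em
Let $E_{ij}$ be the matrix units and let $a\ne0$. The group generated by $Id+aE_{12}$ and the cyclic shift of coordinates is ample. Indeed, it contains $Id+naE_{i,i+1}$ for all $n\in\mathbb{Z}$ and all $i$ modulo $d$. The product of these matrices over $i=1,\dots,d$, divided by $(na)^d$, tends to $E_{11}$. So the product is proximal for large $n$. A finite-index subgroup contains these matrices for all multiples $n$ of some positive integer. If it preserves a closed convex cone containing a vector $y$ with $y_{i+1}\ne0$, then the cone contains $\pm e_i$, then $\pm e_{i-1}$, and so on. It is thus $\R^d$.

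It follows that $SL_d(\mathbb{Z})$ and $\SL$, which contain the same shears with $a=1$, are ample. For even $d$ the real symplectic group is also ample: it contains proximal matrices, has no proper finite-index subgroup, and is transitive on nonzero vectors.}
\end{Example}

\begin{Remark}\label{sharp}{\em
The condition on cones cannot be omitted. Let $C$ be a nontrivial closed convex cone with $x\cdot y\ge0$ for all $x,y\in C$. Consider the closed set of laws such that any two points of the support differ by an element of $C\cup(-C)$. Its members are the laws $\Law(F(U))$ with $F(u')-F(u)\in C$ for $u<u'$. For two such functions, $(u,v)\mapsto F_0(u)\cdot F_1(v)$ is supermodular. Hence $(F_0(U),F_1(U))$ is cyclically monotone, and so optimal, and the midpoint belongs to the set. The indicator of the set is therefore admissible. It is invariant under all matrices with $AC=\pm C$, but not under $\SL$. This applies in particular to the Lorentz group.

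More generally, suppose that $\Gamma$ contains a proximal matrix and is strongly irreducible, that is, all its finite-index subgroups are irreducible. If $\Gamma$ is not ample, some normal finite-index subgroup $\Gamma_0$ preserves a nontrivial closed convex cone. Every such cone contains no line and spans $\R^d$. It is stable under the projection $P$ of Step 1, so it contains $x$ or $-x$. There are thus exactly two minimal such cones, $C$ and $-C$, and $\Gamma$ permutes them. After a linear change of coordinates, $C$ is as in the previous paragraph. So the conclusion of Theorem \ref{rigid} fails for a conjugate of $\Gamma$.

Proximality cannot be omitted either. For $n\ge2$, the laws on $\mathbb{C}^n$ that are invariant under $z\mapsto e^{it}z$ form a closed set, which contains midpoints by the smoothing argument of Proposition \ref{jensen}. It is invariant under $SL_n(\mathbb{C})$, which satisfies the condition on cones, but not under $SL_{2n}(\R)$.}
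\end{Remark}

\section{Subspaces stable under rearrangement.}

The list of families in Theorem \ref{main} comes from the following one-dimensional result.

\begin{Theorem}\label{spaces}
Let $\V$ be a closed subspace of $L^2(0,1)$ such that $f^*\in\V$ whenever $f\in\V$. Then either $1\in\V$ or $1\perp\V$. If $1\in\V$ and $\dim\V\ge3$, then $\V$ is one of the following spaces, where $0\le p<1$.

\smallskip\noindent
(A) All of $L^2(0,1)$, or the functions that are constant on each of $n\ge3$ equal intervals.

\smallskip\noindent
(B) The constants plus the odd functions vanishing on $I_p$: either all of them, or those that are constant on each of $2n\ge4$ equal intervals forming the complement of $I_p$.

\smallskip\noindent
(I) The constants plus the functions that vanish on $I_p$ and equal $a\cos\vartheta_i+b\sin\vartheta_i$ on the $i$-th of $m\ge3$ equal intervals forming its complement. Here $a,b\in\R$, $\vartheta_i=(-1)^i(2i-1)\pi/(2m)$, and $p=0$ if $m$ is odd.
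\end{Theorem}

Note that $\vartheta_1,\dots,\vartheta_m$ are distinct points of $(-\pi,\pi)$, all congruent modulo $2\pi/m$. They are the angles of the vertices of a regular polygon.

\Proof Let $\Pi$ be the orthogonal projection onto $\V$. Rearrangement is a contraction in $L^2$. So if $g$ is nondecreasing, then $\|g-(\Pi g)^*\|\le\|g-\Pi g\|$, and $\Pi g$ is nondecreasing. Taking $g=\pm1$ shows that $\Pi1$ is constant, which proves the first claim.

Assume now that $1\in\V$ and $\dim\V\ge3$. Let $\V_0$ be the subspace of $\V$ of functions with mean zero. For $s\in[0,1]$ put
$$e_s=1_{(s,1)}-(1-s),\qquad\kappa_s=\Pi e_s,\qquad\hat f(s)=\langle f,e_s\rangle.$$
The $\kappa_s$ are nondecreasing. They span a dense subspace of $\V_0$, since $\hat f(s)=\langle f,\kappa_s\rangle$ for $f\in\V_0$. If $g\in L^2$ is nondecreasing with mean zero, then $\hat g$ is concave, $\hat g''=-dg$, and integration by parts gives $\langle f,g\rangle=\int\hat f\,dg$.

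By a \emph{gap} of a closed subset of $(0,1)$ we mean a component of its complement. A positive combination of a dense sequence of nondecreasing elements of $\V_0$ gives a nondecreasing $q\in\V_0$ such that every $f\in\V$ is constant on each gap of $D=\supp dq$. Adding $(-q)^*=-q(1-\cdot)$, we may take $q$ odd. Then $D$ and $h=\hat q$ are symmetric about $\frac12$. The function $h$ is concave, is positive on $(0,1)$, and vanishes at $0$ and $1$. Moreover,
\begin{equation}\label{three}
\mbox{no affine function agrees with $h$ at three points $s<t<u$ with $t\in D$.}
\end{equation}
In particular, for $s,t\in D$ we have $h(s)=h(t)$ only if $t\in\{s,1-s\}$.

\medskip\noindent
\emph{Step 1: blocks.} For $s,t\in D$ write $s\sim t$ if $\kappa_s/h(s)=\kappa_t/h(t)$. Equivalently, $\hat f/h$ has the same value at $s$ and $t$ for every $f\in\V_0$. We call the classes \emph{blocks}, and claim that the block of $s$ is $\supp d\kappa_s$.

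Given $f\in\V_0$, let $g=f\operatorname{sign}\hat f$, so that $\hat g=|\hat f|$. Then
$$\widehat{\Pi g}(s)=\langle g,\kappa_s\rangle=\int|\hat f|\,d\kappa_s\ge\Big|\int\hat f\,d\kappa_s\Big|=|\hat f(s)|.$$
The two ends have the same integral against $dq$, namely $\langle\Pi g,q\rangle=\langle g,q\rangle$. By continuity they are equal on $D$. Fix $s\in D$, and apply this equality to $f-cq$, where $c=\hat f(s)/h(s)$. We get $\hat f=ch$ on $\supp d\kappa_s$. So this set is contained in the block of $s$.

Conversely, suppose that $t\sim s$ lies in a gap $(a,b)$ of $\supp d\kappa_s$. Then $\hat\kappa_s$ is affine on $[a,b]$. At $a,t,b$ it equals $ch$, with $c=\|\kappa_s\|^2/h(s)$, and $c>0$ because $\langle\kappa_s,q\rangle=h(s)>0$. This contradicts (\ref{three}) and proves the claim.

Consequently blocks are closed, and the functions $\kappa_s/h(s)$ of different blocks are linearly independent. They span a dense subspace of $\V_0$, because $\hat f$ is determined by its values on $D$. So there are at least two blocks. On any block, $\hat\kappa_s$ is a positive multiple of $h$. By (\ref{three}), a gap of one block therefore contains at most two points of another. In particular, every block is discrete in $(0,1)$.

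\medskip\noindent
\emph{Step 2: reflections.} Let $F$ be a nonempty finite union of blocks. For $u\notin F$ let $(u^-,u^+)$ be the gap of $F$ containing $u$, and put $\sigma(u)=u^-+u^+-u$. We claim that $f\circ\sigma\in\V$ for every $f\in\V$.

It suffices to take $f$ nondecreasing. By Step 1 there is a nondecreasing $g\in\V$ with $\supp dg=F$. The functions $f_\varepsilon=(g-(g-\varepsilon f)^*)/\varepsilon$ belong to $\V$ and have norm at most $\|f\|$. We have
$$\int_0^s(g-\varepsilon f)^*=\min\Big\{\langle a,g-\varepsilon f\rangle:\ 0\le a\le1,\ \int_0^1 a=s\Big\}.$$
The minimum is over a weakly compact set. Its right derivative at $\varepsilon=0$ is therefore $-\max\langle a,f\rangle$, the maximum being over the minimizers of $\langle a,g\rangle$. For $s\notin F$ these equal $1$ on $(0,s^-)$, equal $0$ on $(s^+,1)$, and are free in between. So the maximum is $\int_0^sf\circ\sigma$. Hence $f_\varepsilon\to f\circ\sigma$ weakly, which proves the claim.

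Taking $f=q$ shows that
\begin{equation}\label{reflect}
\sigma(D\setminus F)=D\setminus F.
\end{equation}
Composition with $\sigma$ is an isometric involution preserving $\V$, so it commutes with $\Pi$. From $e_u\circ\sigma=e_{u^-}+e_{u^+}-e_{\sigma(u)}$ we get $\kappa_u\circ\sigma=\kappa_{u^-}+\kappa_{u^+}-\kappa_{\sigma(u)}$. Divide by $h(u)$, and use (\ref{reflect}) and linear independence. For each block $S\subset F$ and for $u\in D\setminus F$, we find that
\begin{equation}\label{ratio}
\sum_{s\in S\cap\{u^-,u^+\}}\frac{h(s)}{h(u)}\quad\mbox{depends only on the block of }u.
\end{equation}

Now list in increasing order the points of a union of two or three blocks. A \emph{run} is a maximal set of consecutive points from the same block. It has one or two points. Apply (\ref{ratio}) with $F$ the union of the other listed blocks. This shows that $h$ is constant on each run, and that the set of blocks adjacent to a run depends only on the block of that run.

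\medskip\noindent
\emph{Step 3: at least three blocks.} List three blocks. One of them, say $T$, is adjacent to the other two, $S$ and $W$. Each $T$-run then has one $S$-run and one $W$-run as neighbors. By (\ref{ratio}), the ratios of the values of $h$ on these three runs do not depend on the $T$-run.

If $S$ and $W$ were adjacent too, the sequence of runs would be doubly infinite and periodic with period three. By (\ref{ratio}), the values of $h$ on the $T$-runs would form a geometric progression. This is impossible, since they tend to zero in both directions. So every second run is a $T$-run. Two successive $T$-runs share a neighbor, and hence have the same value of $h$. It follows that $h$ is constant on each of $T$, $S$ and $W$. Thus every block is contained in a set $\{s,1-s\}$.

Suppose that all blocks are singletons. By Step 1, $e_s\in\V$ for every $s\in D$, so $\V$ consists of all functions that are constant on the gaps of $D$. By symmetry and by (\ref{reflect}) with $F=\{t\}$, the set $D\cup\{1\}$ contains the positive differences of its elements. Being closed in $(0,1]$, it is either $(0,1]$ or $\{\frac1n,\dots,\frac nn\}$. This is case (A).

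Suppose instead that some block is $\{s,1-s\}$ with $s\ne\frac12$. A singleton block $\{t\}$ gives $e_t\in\V$, so $\hat e_t(s)=\hat e_t(1-s)$. Since $\hat e_t(s)=\min(s,t)-st$, this forces $t=\frac12$. All blocks are therefore symmetric, and $\V_0$ consists of all odd functions that are constant on the gaps of $D$. Let $b$ be the largest point of $D\cap(0,\frac12]$. By (\ref{reflect}) with $F=\{t,1-t\}$, this set contains the positive differences of its elements. So it is $(0,b]$ or $\{\frac bn,\dots,\frac{nb}n\}$. This is case (B), with $p=1-2b$.

\medskip\noindent
\emph{Step 4: exactly two blocks.} By (\ref{reflect}), each run is centered between its neighbors, where $0$ and $1$ count as neighbors. So the intervals separating successive runs all have the same length. There are finitely many of them, say $m$ including the two end intervals, and $m\ge3$. A run with two points has the form $\{s,1-s\}$. If there is one, its points are the endpoints of some $I_p$, and $m$ is even by symmetry. Otherwise put $p=0$.

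Let $h_i$ be the value of $h$ on the $i$-th run, and put $h_0=h_m=0$. By (\ref{ratio}), $h_{i-1}+h_{i+1}=a_ih_i$, where $a_i>0$ depends only on the parity of $i$. The numbers $g_i=\sqrt{a_i}\,h_i$ satisfy $g_{i-1}+g_{i+1}=\sqrt{a_1a_2}\,g_i$, vanish at $i=0,m$, and are positive in between. Hence they are proportional to $\sin(\pi i/m)$. For $f\in\V_0$, the function $\hat f$ is a multiple of $h$ on each block. As $\dim\V_0=2$, its values on the runs range over all combinations of $\sin(\pi i/m)$ and $(-1)^i\sin(\pi i/m)$. The successive differences of these two sequences are $2\sin\frac\pi{2m}\cos\vartheta_i$ and $2\cos\frac\pi{2m}\sin\vartheta_i$. Since $f=-\hat f'$, this is case (I). \qed

\section{The classification.}

By Proposition \ref{suff} and Theorem \ref{rigid}, it remains to identify an admissible, $\SL$-invariant functional $\Phi$. Let $K$ be the closed convex cone in $L^2(0,1)$ generated by the quantile functions of the variables $\eta\cdot Y$, where $\eta\in\R^d$ and $\Law(Y)\in\dom\Phi$. Let $\V$ be the closed linear span of $K$.

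A unit vector $\theta$ is \emph{generic} for $X$ if the restriction of $\Law(X)$ to each hyperplane orthogonal to $\theta$ is zero or a multiple of a Dirac mass. Almost every $\theta$ is generic. Indeed, if $X'$ is an independent copy of $X$, Fubini's theorem gives $P(X\ne X',\ \theta\cdot X=\theta\cdot X')=0$ for almost every $\theta$.

A \emph{$\theta$-rank} of $X$ is a uniform variable $U$ such that $\theta\cdot X$ is a nondecreasing function of $U$. For generic $\theta$ the law of $(X,U)$ is uniquely determined. Off the atoms of $\theta\cdot X$, the variable $U$ is the distribution function evaluated at $\theta\cdot X$, and on each atom $X$ is constant.

\begin{Lemma}\label{moves}
Let $\Law(X)\in\dom\Phi$, let $\theta$ be generic for $X$, and let $U$ be a $\theta$-rank. Then
$$\Phi(X+F(U))\le\Phi(X)\quad\mbox{for every }F\in\V^d\mbox{ with }\theta\cdot F\in K.$$
Moreover, $f^*\in K$ for every $f\in\V$.
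\end{Lemma}

\Proof Let $q$ be the quantile function of $\eta\cdot Y$, with $\Law(Y)\in\dom\Phi$, and let $\theta\cdot v>0$. The singular matrix $R=v\eta^t$ is a limit of matrices with positive determinant. The matrix
$$M=\frac{\theta\theta^t}{\theta\cdot v}+Id-\frac{vv^t}{\|v\|^2}$$
is positive definite and satisfies $Mv=\theta$. So Lemma \ref{recession} applies. Its coupling maximizes $E[(\theta\cdot X)(\eta\cdot Y)]$, which means that these two variables are comonotone. We conclude that $X'=X+q(U)v$ satisfies $\Phi(X')\le\Phi(X)$.

The variable $\theta\cdot X'$ is a nondecreasing function of $U$. On an interval where this function is constant, both $\theta\cdot X$ and $q$ are constant, and then so are $X$ and $X'$. Thus $\theta$ is generic for $X'$, and $U$ is a $\theta$-rank of $X'$. By induction, the inequality holds for all finite sums $F=\sum q_iv_i$ of this kind. The closure of these sums contains $K\theta$, and also $\V v$ for every $v\perp\theta$. Since this closure is a convex cone, semicontinuity proves the first claim.

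Now take $F=tfv$, with $f\in\V$, $t>0$ and a unit vector $v\perp\theta$. The quantile function of $t^{-1}v\cdot X+f(U)$ belongs to $K$, and it tends to $f^*$ as $t\to\infty$. \qed

So Theorem \ref{spaces} applies to $\V$, and $K$ is the set of nondecreasing elements of $\V$. If $1\in\V$, then Lemma \ref{moves} shows that $\Phi$ is translation invariant. If $1\perp\V$, then all laws in $\dom\Phi$ are centered. In that case we replace $\Phi$ by $X\mapsto\Phi(X-EX)$, which is admissible and invariant under $\SL$ and translations. \emph{From now on, $\Phi$ is translation invariant and $1\in\V$.}

If $X$ takes its values in a proper subspace, then $\delta_0$ lies in the closure of the $\SL$-orbit of its law. For such $X$,
\begin{equation}\label{dirac}
\Phi(\delta_0)\le\Phi(X).
\end{equation}

\begin{Proposition}\label{finite}
If $\V$ has finite dimension, then $\Phi$ is of type c) or d).
\end{Proposition}

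\Proof If $\dim\V=1$, then $\dom\Phi$ is the set of Dirac masses, and $\Phi$ is constant on it.

Let $\dim\V=2$. Then $K$ contains a unique $q$ with mean zero and norm one. Write a member of $\dom\Phi$ as $\Law(z+AZ)$, with $A$ injective and $Z$ centered with identity covariance. Every projection of $Z$ on a unit vector has quantile function $q$. So $Z$ has characteristic function $\xi\mapsto E\exp(i\|\xi\|q(U))$. Taking $Z$ of the largest possible dimension $r$, we get $\dom\Phi\subset\mathcal{E}(Z)$.

View $\R^r$ as a subspace of $\R^d$, and put $\psi(s)=\Phi(sZ)$ for $s\ge0$. This function is lower semicontinuous and is finite at some $s>0$. It is convex, because $(sZ,s'Z)$ is the only optimal coupling of its marginals.

If $r<d$, the members of $\mathcal{E}(Z)$ of rank $r$ form one orbit, on which $\Phi$ equals a constant $c$. This orbit is dense in $\mathcal{E}(Z)$, so $\Phi(\delta_0)\le\Phi\le c$ on $\mathcal{E}(Z)$. Convexity of $\psi$ gives $c\le\Phi(\delta_0)$. Hence $\Phi$ is of type d).

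If $r=d$, then $\Phi(z+AZ)=\psi(|\det A|^{1/d})$ for invertible $A$. By Lemma \ref{projector}, $Id+te_1e_1^t\in\mathsf{S}$ for $t>0$, so $\psi$ is nonincreasing on $(0,\infty)$. Convexity gives $\psi(0+)\le\psi(0)$. For singular $A$, (\ref{dirac}) and semicontinuity give $\psi(0)\le\Phi(AZ)\le\psi(0+)$. Hence $\Phi$ is of type c).

Finally, let $3\le\dim\V<\infty$. By Theorem \ref{spaces}, the set $\mathcal{C}=\{\Law(F(U)):F\in\V^d\}$ is one of $\mathcal{A}_n$, $\mathcal{B}_{n,p}$, $\mathcal{I}_{m,p}$. Let $\Law(X)$ belong to $\dom\Phi$ or to $\mathcal{C}$. In both cases all projections of $X$ have their quantile functions in $K$, so $X$ takes finitely many values. For generic $\theta$ we can write $X=F(U)$, with $U$ a $\theta$-rank. For all $\theta'$ near $\theta$, the function $\theta'\cdot F$ is nondecreasing, and so it belongs to $K$. Hence $F\in\V^d$ and $\theta\cdot F\in K$. In particular, $\dom\Phi\subset\mathcal{C}$.

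If $\Law(X)\in\dom\Phi$, apply Lemma \ref{moves} to $(\theta\cdot F)\theta-F$. Together with (\ref{dirac}), this gives $\Phi(\delta_0)\le\Phi((\theta\cdot X)\theta)\le\Phi(X)$. So $\delta_0$ minimizes $\Phi$. Lemma \ref{moves}, applied at $\delta_0$ with the function $F$, now gives $\Phi\le\Phi(\delta_0)$ on $\mathcal{C}$. Hence $\Phi$ is of type d). \qed

Two cases remain. In the \emph{general case}, $\V=L^2(0,1)$, and we put $\mathcal{S}=\Pd$, $p=0$ and $\Phi_0=\Phi$. In the \emph{even case}, $\V$ consists of the constants plus all odd functions vanishing on $I_p$. Every projection of a law in $\dom\Phi$ is then symmetric, with mass at least $p$ at its mean. So the law itself is symmetric about its mean, and a generic projection shows that it has mass at least $p$ there. In this case we let $\mathcal{S}$ be the set of even laws, and put $\Phi_0(\mu)=\Phi(p\delta_0+(1-p)\mu)$.

In both cases $\Phi_0$ is proper, lower semicontinuous and rotation invariant on $\mathcal{S}$. We must show that it agrees there with a spacing functional.

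A \emph{cell} is an open cube of a dyadic grid. For a positive integer $N$, let $B=[-N,N]^d$ in the general case and $B=[0,N]\times[-N,N]^{d-1}$ in the even case.

\begin{Lemma}\label{cells}
Every permutation of the cells of a given size in $B$ is induced by a Borel bijection $\tau$ of the interior of $B$ with the following property. Extend $\tau$ by the identity, after first extending it to the interior of $-B$ as an odd map in the even case. Then $\Phi_0(\tau(X))\le\Phi_0(X)$ whenever $\Law(X)\in\mathcal{S}$.
\end{Lemma}

\Proof In the even case, all functions and vector fields in the next two paragraphs are taken odd. Consider a shear $x\mapsto x+g(\theta\cdot x)v$, with $v\perp\theta$ and $g$ bounded and Lipschitz. If $\theta$ is generic for $p\delta_0+(1-p)\mu$, Lemma \ref{moves} shows that the shear does not increase $\Phi_0(\mu)$. By semicontinuity the same holds for every $\theta$. Using the inverse shear, we see that shears preserve $\Phi_0$.

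Let $\mathcal{X}$ be the set of bounded Lipschitz vector fields whose flows preserve $\Phi_0$. A pointwise limit of maps that preserve $\Phi_0$ and have uniformly bounded displacement cannot increase $\Phi_0$. We apply this to flows at times $t$ and $-t$. By the Lie--Trotter formula, $\mathcal{X}$ is a vector space. It is also closed under locally uniform limits with uniformly bounded supremum and Lipschitz norms. It contains the fields $v\sin(\xi\cdot x)$ with $v\perp\xi\neq0$, and in the general case also the fields $v\cos(\xi\cdot x)$. Take a smooth, compactly supported, divergence-free field, and periodize it with a large period. Its Fourier series consists of such terms and converges in $C^1$. Letting the period tend to infinity, we see that the field belongs to $\mathcal{X}$.

It suffices to exchange two adjacent cells, of side $\delta$. Up to a translation and a relabeling of the axes, they form the box $O=\{|x_1|<\delta,\ |x_i|<\delta/2\mbox{ for }i\ge2\}$. Put
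$$n_j(x_1,x_2)=\big((x_1/\delta)^{2j}+(2x_2/\delta)^{2j}\big)^{1/2j}.$$
The planar Hamiltonian field of $n_j^2$ is odd and homogeneous of degree one. So all its orbits have the same period, and after half a period each point $y$ has moved to $-y$. Multiply this field by smooth cutoff functions of $n_j$ and of $(x_3,\dots,x_d)$. Choose them so that the product is compactly supported in $O\setminus\{x_1=x_2=0\}$, and so that they equal $1$ at any given point of this set for large $j$. The resulting fields are smooth and divergence-free. Their flows at the half period converge pointwise to the map that changes the signs of $x_1,x_2$ in $O$ and fixes all other points. This map exchanges the two cells. In the even case we add the mirror image of each field, whose support is disjoint from $O$. \qed

\begin{Proposition}\label{monotone}
If $\mu,\nu\in\mathcal{S}$ and $Q_\nu\ge Q_\mu$, then $\Phi_0(\nu)\le\Phi_0(\mu)$.
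\end{Proposition}

\Proof We may assume that $\Phi_0(\mu)<\infty$. We first remove the atoms of $\mu$. Let $\theta$ be generic for $p\delta_0+(1-p)\mu$. Let $J$ be the union of the intervals on which the quantile function of its projection on $\theta$ is constant. Apply Lemma \ref{moves} with $F(u)=(u-\frac12)1_{J\setminus I_p}(u)v$, where $0\neq v\perp\theta$. This spreads the atoms of $\mu$ over segments. It leaves $Q_\mu$ unchanged and does not increase $\Phi_0$. After a rotation that makes the coordinate directions generic, $\mu$ gives no mass to the boundaries of cells.

In the even case we fold both laws onto $\{x_1\ge0\}$ by the map $x\mapsto\pm x$. This multiplies $Q_\mu$ and $Q_\nu$ by $2^{-1/d}$. The original laws are recovered by symmetrization, which does not increase $\Wd$. We keep the names $\mu,\nu$ for the folded laws. By semicontinuity, it suffices in both cases to find maps $\tau$ as in Lemma \ref{cells} that carry $\mu$ arbitrarily close to $\nu$.

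Choose a coupling $(X,Y)$ of $\mu$ and $\nu$ with $\ell_\mu(X)\le\ell_\nu(Y)$. Fix $N$ and $\varepsilon,\eta>0$. Partition $B$ into finitely many sets $R_j$ which are, up to their boundaries, cells of diameter at most $\varepsilon$. Put
$$m_j=P(X\in B,\ Y\in R_j),\qquad a_j(x)=1_B(x)\,P(Y\in R_j\mid X=x).$$
We take versions with $\sum_ja_j\le1$ that vanish Lebesgue-a.e. where the density of $\mu$ vanishes. By (\ref{volume}),
$$\int a_j\,d\mu=m_j,\qquad\int a_j\,dx\le E\big[\ell_\nu(Y)^d1_{R_j}(Y)\big]\le|R_j|.$$
We use Lyapunov's theorem in the following form \cite{DWW}: given finitely many finite atomless measures, a finite measurable partition of unity can be replaced by a measurable partition without changing any of its integrals. Apply it on $B$ to $\mu$, Lebesgue measure and the functions $ca_j$, with $c<1$ close to one. This gives disjoint sets $A_j\subset B$ with $\mu(A_j)=cm_j$ and $|A_j|<|R_j|$. Approximate them, for $\mu+dx$, by disjoint unions $A_j'$ of cells of a finer grid. We can arrange that $|A'_j|\le|R_j|$ and $\sum_j|\mu(A'_j)-m_j|\le\eta$. Then some permutation of the cells sends each $A'_j$ into $R_j$. Let $\mu'$ be the image of $\mu$ by the corresponding $\tau$.

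We have $\mu'(R_j)\ge\mu(A_j')$ and $\nu(R_j)\ge m_j$. So $\mu'$ and $\nu$ can be coupled in such a way that both points lie in the same $R_j$, except on an event of probability at most $\mu(B^c)+\nu(B^c)+\eta$. Since $\mu'=\mu$ outside $B$,
$$\Wd^2(\mu',\nu)\le\varepsilon^2+4dN^2\eta+(4d+2)\int_{B^c}\|x\|^2d(\mu+\nu).$$
Choose $N$ large, and then $\varepsilon$ and $\eta$ small. \qed

The next proposition completes the proof of Theorem \ref{main}.

\begin{Proposition}
$\Phi_0$ agrees on $\mathcal{S}$ with a spacing functional.
\end{Proposition}

\Proof For nonnegative $a\in\HH$, the rearrangement inequality gives $\|a^*\|_\HH\le\|a\|_\HH$. Define $\phi(a)=\Phi_0(\mu_{a^*})$, with the radial law of Lemma \ref{basic} b), and put $\phi=\infty$ on the rest of $\HH$. By Proposition \ref{monotone}, $\Phi_0(\mu)=\phi(Q_\mu)$ on $\mathcal{S}$, and $\phi$ is nonincreasing on nonnegative functions.

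The function $\phi$ is lower semicontinuous. Indeed, let $0\le a_n\to a$ in $\HH$. Passing to a subsequence, we may assume that the convergence holds a.e. and that $a_n\le b\in\HH$. Then $a_n^*\to a^*$ a.e. and $a_n^*\le b^*$. Hence $r_{a_n^*}\to r_{a^*}$ pointwise, dominated by $r_{b^*}\in L^2$. So the radial laws converge in $\Wd$.

To prove convexity, take nonnegative $a,b\in\HH$ and put $c=\max(a,b)$. On $\{c>n\}$ let $a_n=b_n=c$. On $\{c\le n\}$ let $a_n=(\lfloor na\rfloor+1)/n$ and $b_n=(\lfloor nb\rfloor+1)/n$. Then $a\le a_n\to a$ and $b\le b_n\to b$ in $\HH$. On $\{c\le n\}$, the pair $(a_n,b_n)$ takes finitely many values $(\alpha_i,\beta_i)$, with positive entries, on sets of measure $m_i>0$. Put $r_i=(m_i/2\omega_d)^{1/d}$. Take $R>\max_ir_i\max(\alpha_i,\beta_i)$, and choose points $z_i$ such that the closed balls of radius $R$ around all the points $\pm z_i$ are disjoint.

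Let $R'$ be so large that these balls lie in $\{\|x\|<R'\}$. Let $\gamma$ be the law of $(R'^d+r_{c^*}(U)^d)^{1/d}\Theta$, restricted to the event $c^*(U)>n$. Its density at that random point is $c^*(U)^{-d}$. For $t\in[0,1]$, let $\mu_t$ be the sum of $\gamma$ and of uniform masses $m_i/2$ on the balls of radius $r_i((1-t)\alpha_i+t\beta_i)$ around $\pm z_i$. Then $\mu_t$ is even and $Q_{\mu_t}=((1-t)a_n+tb_n)^*$.

Define a map $T$ equal to the identity outside the balls of radius $R$. In the ball around $\pm z_i$, let $T$ be radial, with a continuous, increasing, piecewise linear profile that equals $s\beta_i/\alpha_i$ for $s\le r_i\alpha_i$ and equals $R$ at $s=R$. Then $T$ is the gradient of an even convex $C^1$ function. Hence it gives the only optimal coupling of $p\delta_0+(1-p)\mu_0$ and $p\delta_0+(1-p)\mu_1$, and the midpoint is $p\delta_0+(1-p)\mu_{1/2}$. Therefore
$$2\phi\Big(\frac{a_n+b_n}2\Big)\le\phi(a_n)+\phi(b_n)\le\phi(a)+\phi(b).$$
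By semicontinuity $\phi$ is midpoint convex, and hence convex.

Consequently $\phi$ is the supremum of its affine minorants $a\mapsto c_0-\int aw$, with $w\in\HH'$. Since $\phi$ is proper and nonincreasing, each such $w$ is nonnegative. Let $\tilde w$ be its nonincreasing rearrangement. By the rearrangement inequality, $\tilde w$ is a weight and $M_{\tilde w}(\mu)\le\int Q_\mu w$. It remains to see that $c_0-M_{\tilde w}$ is still a minorant of $\Phi_0$.

Given $\mu\in\mathcal{S}$ and $s<1$, rearrange $Q_\mu$ on $(0,s)$ in the order opposite to that of $w$, and leave it unchanged on $(s,1)$. The resulting function $a$ belongs to $\HH$, and
$$\Phi_0(\mu)=\phi(a)\ge c_0-\int_0^1aw\ge c_0-M_{\tilde w}(\mu)-\int_s^1Q_\mu w.$$
Letting $s\to1$ finishes the proof. \qed

We close with two consequences. The first is a converse to McCann's theorem. The second returns to the inequalities of \cite{ABCM} from which we started.

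\begin{Corollary}
Let $\Phi$ be admissible and invariant under translations and under an ample group.

\noindent
a) If $\Phi$ is finite at some law that is neither finitely supported nor centrally symmetric, then $\Phi$ is a spacing functional. In particular, it takes the same value on any two laws in $\Pd$ with equimeasurable densities.

\noindent
b) If $\nu_1,\dots,\nu_k\in\Pd$ have densities and $\bar\mu$ is their barycenter with weights $\lambda_1,\dots,\lambda_k$, then $\Phi(\bar\mu)\le\sum_j\lambda_j\Phi(\nu_j)$.
\end{Corollary}

\Proof Part a) is read off from Theorem \ref{main}. For b) we may assume that all $\Phi(\nu_j)$ are finite. Then $\Phi$ is of type a), of type b) with $p=0$, or of type c). As the barycenter is unique, the first two cases follow from Proposition \ref{jensen}. In the third, the barycenter belongs to the elliptical family and satisfies (\ref{det}), by \cite[Section 4]{ABCM}. The claim follows because $\psi$ is convex and nonincreasing. \qed

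\end{document}
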